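\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\em Proof.\ }}{\hspace*{\fill}$\square$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Expurgation Exponent of Leaked Information for General Finite Sources, and the Exact Zero-Rate Exponent for Uniform Binary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe obtained an expurgation exponent for privacy amplification of a uniform bit that Eve observes through an erasure or a symmetric channel. He left general sources and general quantum adversaries open. We give a single-letter expurgation exponent for every finite i.i.d.\ source with classical or finite-dimensional quantum side-information. Unless Eve can recover the source without error, it is strictly larger than Hayashi's exponent below an explicit positive rate. For an open set of ternary sources, it exceeds at low rates the exponent of every linear function. We also prove converse bounds that hold for arbitrary functions. They determine the zero-rate limit of the optimal exponent for a uniform bit and any such side-information. In particular, Watanabe's exponents are optimal in this limit. We determine the same limit for uniform sources on alphabets of prime power size observed through erasure or symmetric channels.
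\end{abstract}

\section{Introduction}

Privacy amplification turns a string that is partly known to an eavesdropper, Eve, into a shorter secret key \cite{bennett}. For an i.i.d.\ source and a key rate below the conditional entropy, the information leaked to Eve can be made exponentially small in the block length. This paper concerns the best possible exponent at low rates.

The standard lower bound on this exponent is achieved by universal$_2$ hashing. Hayashi proved it for classical side-information in \cite{hayashi11} and for quantum side-information in \cite{hayashi15}. Hayashi and Tan \cite{hayashitan} and Li, Yao and Hayashi \cite{lyh} proved upper bounds of sphere-packing type, which meet it above a critical rate. Examples in \cite{lyh} show that neither bound is tight in general at low rates. More recent work finds the exact exponents of random hash ensembles under other security criteria \cite{regula,lqz}, but does not concern the best function.

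In channel coding, two classical results describe low rates. Expurgation improves the random coding exponent of a general channel \cite{gallager}, and the improved exponent is tight as the rate tends to zero \cite{sgb}. Watanabe \cite{watanabe} proved a counterpart of the first result for a uniform bit observed through a binary erasure channel (BEC) or a binary symmetric channel (BSC). His proof converts the leakage of a linear function into the erasure decoding error of a linear code. He noted that a related conversion covers Pauli channels, and asked for a method that handles general sources and general quantum adversaries. Renes \cite{renes} relates privacy amplification to coding for general quantum side-information, again for linear functions only.

Our aim is to extend the first result to all finite sources, and to prove the second in a class that contains Watanabe's channels. Both parts are expressed through one $|\cX|\times|\cX|$ matrix, which we call the collision matrix.

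We first treat an arbitrary finite source with classical or finite-dimensional quantum side-information. We build the function one output bit at a time, and choose each bit so that it is balanced in the directions that Eve sees best. This gives an exponent that depends on the spectrum of a rescaled collision matrix (Theorem~\ref{thm:main}). Whenever Eve cannot recover the source without error, it exceeds Hayashi's exponent below an explicit positive rate (Theorem~\ref{thm:strict}). For some sources it also exceeds the exponent of every linear function.

We then turn to converses, which hold for all functions, linear or not. For a uniform bit and any such side-information, the optimal exponent tends to $\frac12\log(1/\beta)$ as the rate tends to zero, where $\beta$ is read off from the collision matrix (Corollary~\ref{cor:zero}). For larger alphabets, we prove a converse for classical sources with nonsingular collision matrix (Theorem~\ref{thm:plotkin}). It is tight at zero rate for a class of uniform sources on alphabets of prime power size (Corollary~\ref{cor:qary}). We do not raise Watanabe's lower bounds for the BEC and the BSC themselves. What is new for those two channels is the converse.

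Several tools come from other fields. The balancing step is the Gram--Schmidt walk of Bansal {\em et al.} \cite{bdgl}, with the covariance bound and the ridge regression formula of Harshaw {\em et al.} \cite{harshaw}. Repeated halving is a standard device in discrepancy theory and in kernel thinning \cite{dwivedi}. The endpoint $\theta=2$ of our formula is a factorization norm of the kind used in \cite{mnt}. The binary converse adapts the proof of the first linear programming bound \cite{mrrw} given in \cite{ft,ns}. The converse for larger alphabets adapts the Friedman--Bierbrauer bound for exactly resilient functions \cite{friedman,bierbrauer}. Pathegama and Barg \cite{pb} use the order-2 leakage to prove finite-length optimality results among additive coset codes.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:general} contains the achievability results, and Sections~\ref{sec:binary} and~\ref{sec:qary} contain the converses. Section~\ref{sec:conclusion} lists what remains open.

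\section{Problem Formulation}
\label{sec:problem}

Let $X$ take values in a set $\cX$ of size $q$. Eve's system $Z$ is described by positive semidefinite matrices $\rho_x$ of finite size, with $\tr\rho_x=P_X(x)>0$. We restrict to the support of $\sigma=\sum_x\rho_x$, so that $\sigma$ is invertible. We call $Z$ classical when $\rho_x$ is diagonal with entries $P_{XZ}(x,z)$. Logarithms are natural, $\Id$ is the identity matrix, and $\one$ is the all-one vector.

A function $f_n:\cX^n\to\{1,\ldots,M\}$ produces the key $S_n$. Put $\sigma_n=\sigma^{\otimes n}$ and
\[
\rho_{[s]}=\sum_{x^n\in f_n^{-1}(s)}\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}.
\]
The leaked information is
\[
I(f_n)=D\Big(\bigoplus_s\rho_{[s]}\,\Big\|\,\bigoplus_s\frac{\sigma_n}{M}\Big)
=I(S_n;Z^n)+\log M-H(S_n).
\]
The term $\log M-H(S_n)$ is needed to rule out constant functions. It vanishes for the uniform keys considered in \cite{watanabe}. For $R>0$, the optimal exponent is
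\[
E(R)=\sup\Big\{\liminf_{n\to\infty}-\frac1n\log I(f_n):\ \liminf_{n\to\infty}\frac1n\log M\ge R\Big\},
\]
and we write $E(0^+)=\lim_{R\downarrow0}E(R)$.

The known bounds use the concave, nonnegative function
\[
\psi(\theta)=-\log\sum_x\tr\Big(\sigma^{-\frac{\theta}{2(1+\theta)}}\rho_x\,\sigma^{-\frac{\theta}{2(1+\theta)}}\Big)^{1+\theta},\qquad\theta\ge0.
\]

\begin{proposition}[\cite{hayashi11,hayashi15,hayashitan,lyh}]
\label{prop:known}
For every $R>0$,
\[
E(R)\ge E_r(R):=\max_{0\le\theta\le1}[\psi(\theta)-\theta R].
\]
For every $R>\lim_{\theta\to\infty}\psi'(\theta)$,
\[
E(R)\le E_{sp}(R):=\sup_{\theta\ge0}[\psi(\theta)-\theta R].
\]
\end{proposition}

The critical rate is $R_{cr}=\psi'(1)\ge0$. For $R\le R_{cr}$ we have $E_r(R)=\psi(1)-R$. The exponents of \cite{watanabe} are
\begin{equation}
\label{eq:watanabe}
E_x(R,\beta)=\sup_{\theta\ge1}\theta\big[\log2-\log(1+\beta^{1/\theta})-R\big],
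\end{equation}
with $\beta=1-\varepsilon$ for BEC($\varepsilon$) and $\beta=(1-2\varepsilon)^2$ for BSC($\varepsilon$).

\begin{definition}
The collision matrix of the source is
\[
K(x,x')=\tr\big[\rho_x\sigma^{-1/2}\rho_{x'}\sigma^{-1/2}\big].
\]
For classical $Z$, this is $\sum_zP_{XZ}(x,z)P_{XZ}(x',z)/P_Z(z)$.
\end{definition}

The matrix $K$ is the Gram matrix of the Hermitian matrices $\sigma^{-1/4}\rho_x\sigma^{-1/4}$. So it is real and positive semidefinite, its diagonal is positive, and $\tr K=e^{-\psi(1)}$. It is also the joint distribution of $X$ and the outcome of the measurement $\{\sigma^{-1/2}\rho_{x'}\sigma^{-1/2}\}_{x'}$. So its entries are nonnegative and sum to one.

Let $f$ be a function from a finite set to $\{1,\ldots,M\}$. Let $1_s$ be the indicator vector of $f^{-1}(s)$, and put $u_s=1_s-\one/M$. For a positive semidefinite matrix $C$ indexed by that set, define
\begin{equation}
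\label{eq:V}
V(f;C)=M\sum_su_s^TCu_s=M\sum_s1_s^TC1_s-\one^TC\one .
\end{equation}
For a matrix $\Delta$ written in an eigenbasis of $\sigma_n$, with eigenvalues $\lambda_i$, define
\[
\|\Delta\|_\sigma^2=\sum_{i,j}\frac{2|\Delta_{ij}|^2}{\lambda_i+\lambda_j}.
\]
The next lemma collects standard comparisons between divergences. The measurement in its proof is that of Braunstein and Caves \cite{bc}.

\begin{lemma}
\label{lem:compare}
With $\Delta_s=\rho_{[s]}-\sigma_n/M$, we have
\[
\frac12\sum_s\|\Delta_s\|_\sigma^2\le I(f_n)\le V(f_n;K^{\otimes n}).
\]
If $Z$ is classical, the left side equals $V(f_n;K^{\otimes n})/(2M)$.
\end{lemma}
\begin{proof}
The relative entropy is at most the sandwiched R\'enyi divergence of order $2$ \cite{mds}. Here that divergence equals $\log(1+V(f_n;K^{\otimes n}))$, which gives the upper bound.

For the lower bound, let $Y_s$ be the Hermitian solution of $\sigma_nY_s+Y_s\sigma_n=2\Delta_s$. Then $\tr\sigma_nY_s^2=\|\Delta_s\|_\sigma^2$. Read $s$, and then measure in an eigenbasis of $Y_s$, with eigenvalues $y_{sj}$. Let $a_{sj}$ and $b_{sj}$ be the outcome probabilities for the real and the ideal state. Then $a_{sj}-b_{sj}=My_{sj}b_{sj}$. Also $a_{sj}\le Mb_{sj}$, because $\rho_{[s]}\preceq\sigma_n$.

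On $[0,M]$ we have $t\log t-t+1\ge(t-1)^2/(2M)$. By data processing,
\[
I(f_n)\ge\frac1{2M}\sum_{s,j}\frac{(a_{sj}-b_{sj})^2}{b_{sj}}=\frac12\sum_s\tr\sigma_nY_s^2 .
\]
For classical $Z$, all matrices are diagonal, and $\|\Delta_s\|_\sigma^2=u_s^TK^{\otimes n}u_s$.
\end{proof}

\section{Side-Information via General Channel}
\label{sec:general}

Throughout this section, the source and the side-information are arbitrary. Our starting point is the following property of the Gram--Schmidt walk.

\begin{lemma}[{\cite[Secs.~5 and 6]{harshaw}}]
\label{lem:gs}
Let $G$ be a real positive semidefinite matrix with unit diagonal. There is a random vector $\xi$ with entries $\pm1$ such that $\mathbb{E}[\xi\xi^T]\preceq2(\Id+G)^{-1}$.
\end{lemma}

In the notation of \cite{harshaw}, the design has $\mathbb{E}\xi=0$ and $\mathrm{Cov}(B\xi)\preceq B(B^TB)^{-1}B^T$. With robustness parameter $1/2$ and covariates whose Gram matrix is $G$, we have $B^TB=(\Id+G)/2$. Multiplying by a left inverse of $B$ gives the form stated above.

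Applying the lemma once for each output bit gives a one-shot bound. The choice $G=\Id$ recovers, up to a constant, the order-2 bound for universal$_2$ hashing.

\begin{theorem}
\label{thm:oneshot}
Let $C$ and $G$ be real positive semidefinite matrices indexed by a finite set $\Omega$, and let $G$ have unit diagonal. If $M$ is a power of two, there is $f:\Omega\to\{1,\ldots,M\}$ with
\[
V(f;C)\le2M\tr\big[C(\Id+G/M)^{-1}\big].
\]
\end{theorem}
\begin{proof}
Start from the partition of $\Omega$ with one cell, for which $V=0$. Suppose that the current partition has $m<M$ cells, some of which may be empty. For each cell $\cC$, apply Lemma~\ref{lem:gs} to the principal submatrix $G_\cC$. Extend the resulting vector $\xi_\cC$ by zeros, and split $\cC$ into the two sets with indicators $(1_\cC\pm\xi_\cC)/2$. By \eqref{eq:V} and the parallelogram law, $V$ increases by exactly
\begin{equation}
\label{eq:increment}
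m\sum_\cC\xi_\cC^TC\xi_\cC .
\end{equation}

To bound this sum, we use the ridge regression identity
\[
v^T(\Id+FF^T/t)^{-1}v=\min_y\big[\|v-Fy\|^2+t\|y\|^2\big],\qquad t>0.
\]
Take $F=G^{1/2}$, and let $F_\cC$ consist of its rows in $\cC$, so that $F_\cC F_\cC^T=G_\cC$. For any vectors $v$ and $y$, Lemma~\ref{lem:gs} gives
\begin{align*}
\sum_\cC\mathbb{E}(v^T\xi_\cC)^2
&\le2\sum_\cC v_\cC^T(\Id+G_\cC)^{-1}v_\cC\\
&\le2\sum_\cC\big[\|v_\cC-F_\cC y\|^2+\|y\|^2\big]
\le2\big[\|v-Fy\|^2+M\|y\|^2\big].
\end{align*}
The same $y$ is used in every cell. Minimizing over $y$ yields
\[
\sum_\cC\mathbb{E}[\xi_\cC\xi_\cC^T]\preceq2(\Id+G/M)^{-1},
\]
whatever the current partition is. So for some choice of signs, \eqref{eq:increment} is at most $2m\tr[C(\Id+G/M)^{-1}]$. Summing over $m=1,2,4,\ldots,M/2$ completes the proof.
\end{proof}

We identify a distribution $Q$ on $\cX$ with a diagonal matrix, and set $Q^0=\Id$. For $1\le\theta\le2$, define
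\begin{equation}
\label{eq:phi}
\phi(\theta)=-\theta\log\max_Q\,\tr\Big(Q^{\frac{\theta-1}2}KQ^{\frac{\theta-1}2}\Big)^{1/\theta}.
\end{equation}
Note that $\phi(1)=\psi(1)$.

\begin{theorem}
\label{thm:main}
Let $1\le\theta\le2$, and let $M$ be a power of two. For every $n$, there is a function $f_n$ with $M$ values such that
\[
I(f_n)\le2(n+1)^{3q}M^\theta e^{-n\phi(\theta)}.
\]
Consequently,
\[
E(R)\ge E_{ex}(R):=\sup_{1\le\theta\le2}[\phi(\theta)-\theta R].
\]
\end{theorem}
\begin{proof}
Let $T\subset\cX^n$ be the class of a type $Q$, and let $K_T$ be the corresponding principal submatrix of $K^{\otimes n}$. Permutations of the coordinates act transitively on $T$. They commute with $K_T$, and hence with $K_T^{1/\theta}$. So every diagonal entry of $K_T^{1/\theta}$ equals
\[
\gamma=\tr K_T^{1/\theta}/|T|>0 .
\]

Apply Theorem~\ref{thm:oneshot} with $C=K_T$ and $G=K_T^{1/\theta}/\gamma$. Since $1\le\theta\le2$, we have $(1+y)^{-1}\le y^{1-\theta}$ for $y>0$. Using this at each nonzero eigenvalue of $G/M$, we obtain a function $f_T$ on $T$ with
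\begin{equation}
\label{eq:pertype}
V(f_T;K_T)\le2M(M\gamma)^{\theta-1}\tr K_T^{1/\theta}
=2M^\theta|T|^{1-\theta}\big(\tr K_T^{1/\theta}\big)^\theta .
\end{equation}

Let $c$ be the common value of $Q^n(x^n)$ on $T$. The standard bound on the size of a type class gives $1/|T|\le(n+1)^qc$. Moreover, $c^{\theta-1}K_T$ is a principal submatrix of $(Q^{\frac{\theta-1}2}KQ^{\frac{\theta-1}2})^{\otimes n}$. By eigenvalue interlacing,
\[
\big(\tr(c^{\theta-1}K_T)^{1/\theta}\big)^\theta\le e^{-n\phi(\theta)}.
\]
So \eqref{eq:pertype} is at most $2(n+1)^qM^\theta e^{-n\phi(\theta)}$.

Let $f_n$ agree with $f_T$ on each type class $T$. Each vector $u_s$ is the sum of its restrictions to the type classes, of which there are at most $(n+1)^q$. By the Cauchy--Schwarz inequality,
\[
V(f_n;K^{\otimes n})\le(n+1)^q\sum_TV(f_T;K_T).
\]
Lemma~\ref{lem:compare} now gives the first claim. The second follows with $M=2^{\lceil nR/\log2\rceil}$.
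\end{proof}

We next compare $E_{ex}$ with Hayashi's exponent. Put $\bar K=K/\tr K$, and define the expurgation rate
\[
R_x=-\sum_x\bar K(x,x)\log\bar K(x,x)+\tr\bar K\log\bar K .
\]
It is the entropy of the diagonal of $\bar K$ minus the entropy of its spectrum.

\begin{theorem}
\label{thm:strict}
Suppose that Eve cannot recover $X$ without error. Then $0<R_x\le R_{cr}$, and $E_{ex}(R)>E_r(R)$ for all $0<R<R_x$.
\end{theorem}
\begin{proof}
If $K$ were diagonal, the measurement $\{\sigma^{-1/2}\rho_x\sigma^{-1/2}\}_x$ would never err. So $K$ is not diagonal. Since $R_x$ is the relative entropy between $\bar K$ and its diagonal part, it is positive.

Write $K=UU^T$, where $U$ has full column rank. For a positive diagonal matrix $D$, let
\[
g(\theta,D)=\theta\log\tr(U^TD^{\theta-1}U)^{1/\theta}.
\]
The matrix inside the trace is positive definite, so $g$ is smooth. We have $g(1,D)=-\psi(1)$ and
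\[
\partial_\theta g(1,D)=-\tr\bar K\log\bar K+\sum_x\bar K(x,x)\log D(x,x).
\]
Fix $\eta>0$ and take $D=Q+\eta\Id$. By Gibbs' inequality, this derivative is at most $-R_x+q\eta$.

The matrices $Q^{\frac{\theta-1}2}KQ^{\frac{\theta-1}2}$ and $U^TQ^{\theta-1}U$ have the same nonzero eigenvalues, and $Q^{\theta-1}\preceq D^{\theta-1}$. Hence $-\phi(\theta)\le\max_Qg(\theta,Q+\eta\Id)$. The matrices $Q+\eta\Id$ form a compact set, so Taylor's theorem gives
\[
\phi(\theta)\ge\psi(1)+(\theta-1)(R_x-q\eta)-O_\eta\big((\theta-1)^2\big).
\]
As $\eta$ is arbitrary, $E_{ex}(R)>\psi(1)-R$ for every $0\le R<R_x$.

Suppose that $R_{cr}<R_x$. By continuity of $E_{ex}$, for $R$ slightly above $R_{cr}$ we would have
\[
E(R)\ge E_{ex}(R)>\psi(1)-R_{cr}\ge E_{sp}(R).
\]
This contradicts Proposition~\ref{prop:known}. Thus $R_x\le R_{cr}$, and so $E_r(R)=\psi(1)-R$ for $R<R_x$.
\end{proof}

We also need a bound for linear functions, which is a routine extension of \eqref{eq:watanabe} by Gallager's argument \cite{gallager}. Let $\cX=\mathbf{F}_p^\ell$ with $p$ prime. Let $\chi_a(x)=e^{2\pi i\,a\cdot x/p}$, and put
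\[
\beta_a=\chi_a^\dagger K\chi_a\in[0,1],\qquad\text{so that }\beta_0=1 .
\]
For a subspace $\cA\subseteq\cX$ and $\theta\ge1$, define
\[
\phi_\cA(\theta)=-\theta\log\Big(\frac1{|\cA|}\sum_{a\in\cA}\beta_a^{1/\theta}\Big).
\]

\begin{proposition}
\label{prop:linear}
For every subspace $\cA$ and every $\theta\ge1$, linear functions achieve $E(R)\ge\phi_\cA(\theta)-\theta R$.
\end{proposition}
\begin{proof}
Let $f_n(x^n)=Wx^n$, where $W$ has $k$ rows, so that $M=p^k$. Expanding each $1_s$ in characters gives
\begin{equation}
\label{eq:linearV}
V(f_n;K^{\otimes n})=\sum_{m\in\mathbf{F}_p^k\setminus\{0\}}\ \prod_{i=1}^n\beta_{(mW)_i}.
\end{equation}
Draw the rows of $W$ independently and uniformly from $\cA^n$. Then $mW$ is uniform on $\cA^n$ for each $m\ne0$. Since $t\mapsto t^{1/\theta}$ is subadditive, $\mathbb{E}[V^{1/\theta}]\le Me^{-n\phi_\cA(\theta)/\theta}$. Some $W$ therefore has $V\le M^\theta e^{-n\phi_\cA(\theta)}$, and Lemma~\ref{lem:compare} applies.
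\end{proof}

\begin{remark}
\label{rem:dominate}
On $1\le\theta\le2$, we always have $\phi\ge\phi_\cX$. Both equal $\psi(1)$ at $\theta=1$, so let $t=\theta-1>0$. Let $G$ be any positive definite Hermitian matrix with unit diagonal. H\"older's inequality for Schatten norms gives
\[
\|Q^{t/2}K^{1/2}\|_{2/\theta}\le\|Q^{t/2}G^{t/2}\|_{2/t}\,\|G^{-t/2}K^{1/2}\|_2 .
\]
By the Araki--Lieb--Thirring inequality \cite{araki}, $\tr(Q^{t/2}G^tQ^{t/2})^{1/t}\le\tr QG=1$. Hence $e^{-\phi(\theta)}\le\tr KG^{1-\theta}$.

Now take $G=\sum_ag_a\chi_a\chi_a^\dagger$, where $g$ is the probability vector proportional to $\beta_a^{1/\theta}$. If some $\beta_a$ vanishes, pass to a limit. This gives $\phi\ge\phi_\cX$. If $K(x,x')$ depends only on $x-x'$, the uniform $Q$ in \eqref{eq:phi} shows that equality holds. In particular, for the BEC and the BSC, $\phi(\theta)-\theta R$ is the expression maximized in \eqref{eq:watanabe}.
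\end{remark}

The following example shows that Theorem~\ref{thm:main} can be tight where Hayashi's bound is not, and that it can beat all linear functions. Let $X$ be uniform on $\mathbf{F}_3$, and let Eve learn only whether $X=2$. The possibly nonzero eigenvalues of the matrix in \eqref{eq:phi} are
\[
\tfrac16\big(Q(0)^{\theta-1}+Q(1)^{\theta-1}\big)\quad\text{and}\quad\tfrac13Q(2)^{\theta-1}.
\]
By concavity, we may take $Q(0)=Q(1)$. H\"older's inequality then gives
\[
\phi(\theta)=-\log\big(\tfrac13+\tfrac23\,2^{-\theta}\big)=\psi(\theta),\qquad1\le\theta\le2 .
\]
So $E(R)=E_{ex}(R)=E_{sp}(R)$ for $\frac13\log2\le R\le R_{cr}=\frac12\log2$. Also, $E(R)\ge\log2-2R$ for every $R$.

For this source, $\beta_1=\beta_2=\frac12$. For any matrix $W$, the words $mW$ with $m\ne0$ have average weight at most $\frac23nM/(M-1)$. By Lemma~\ref{lem:compare}, \eqref{eq:linearV} and the inequality of arithmetic and geometric means, every linear function satisfies
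\[
I(f_n)\ge\tfrac14\,\beta_1^{\frac23nM/(M-1)} .
\]
Its exponent at a positive rate is thus at most $\frac23\log2$. This is less than $E_{ex}(R)$ for $R<\frac16\log2$. The quantities $\phi(2)$ and $\beta_1=\beta_2$ are continuous in $P_{XZ}$ near this source. So the separation persists at low rates for all nearby sources, including those of full support.

\section{Side-Information via Binary-Input Channel}
\label{sec:binary}

We now take $X$ uniform on $\mathbf{F}_2$, and allow any classical or quantum channel to Eve. Put
\[
\delta=\rho_0-\rho_1,\qquad\beta=\beta_1=\tr(\sigma^{-1/2}\delta)^2 .
\]
Then $\tr\delta=0$. For classical $Z$, we have $\beta=\mathbb{E}\big[(\mathbb{E}[(-1)^X|Z])^2\big]$, which agrees with the values given after \eqref{eq:watanabe}. Proposition~\ref{prop:linear} shows that $E(R)\ge E_x(R,\beta)$ for every channel.

For the converse, let $h$ be the binary entropy function, and let $A$ be the adjacency matrix of the $n$-dimensional Hamming cube.

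\begin{lemma}[{\cite{ft}, \cite[Lemma~1.4 and Sec.~2.2]{ns}}]
\label{lem:ball}
Let $0<r<1/2$, and let $\cB$ be the Hamming ball of radius $\lfloor rn\rfloor$. There are a probability distribution $\Lambda$ supported on $\cB$ and a number $\mu\ge0$ such that $A\Lambda\ge\mu\Lambda$ entrywise and $\mu\ge2n\sqrt{r(1-r)}-o(n)$.
\end{lemma}

\begin{theorem}
\label{thm:lp}
Let $X$ be a uniform bit, and let $\beta>0$. For $0<R<\log2$, let $r_R\in(0,1/2)$ solve $h(r_R)=R$. Then
\[
E(R)\le\Big(\frac12-\sqrt{r_R(1-r_R)}\Big)\log\frac1\beta+R .
\]
\end{theorem}
\begin{proof}
Let $f_n$ be any sequence of functions of rate at least $R$. For $J\subseteq\{1,\ldots,n\}$, write
\[
\hat v(J)=2^{-n}\sum_{x^n}v(x^n)(-1)^{\sum_{i\in J}x_i},\qquad w(J)=\sum_s\hat u_s(J)^2 .
\]
We first bound the leakage from below in terms of $w$. We then show that $w$ has mass on small sets.

Let $\delta_J$ be the tensor product with $\delta$ at the positions in $J$ and $\sigma$ elsewhere. Since $\rho_x=(\sigma+(-1)^x\delta)/2$, we have $\Delta_s=\sum_J\hat u_s(J)\delta_J$.

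Consider the inner product of $\delta_J$ and $\delta_{J'}$ associated with $\|\cdot\|_\sigma$, in a product eigenbasis of $\sigma_n$. Suppose that one of the two matrices carries $\sigma$ at some position. Then the row and column indices agree at that position, and the eigenvalue cancels against the denominator. Summing over this index leaves the factor $\tr\delta=0$ if the other matrix carries $\delta$ there. It leaves $\tr\sigma=1$ otherwise. Hence the $\delta_J$ are orthogonal, and only the positions in $J$ contribute to $\|\delta_J\|_\sigma$.

Let $\lambda_i$ now denote the eigenvalues of $\sigma$. The identity
\[
\frac2{a+b}=\frac1{\sqrt{ab}\,\cosh(\frac12\log(a/b))}
\]
gives
\[
\|\delta_J\|_\sigma^2=\beta^{|J|}\,\mathbb{E}\big[1/\cosh(Y/2)\big].
\]
Here $Y$ is a sum of $|J|$ independent variables. Each takes the value $\log(\lambda_i/\lambda_j)$ with probability $|\delta_{ij}|^2/(\beta\sqrt{\lambda_i\lambda_j})$. These variables are bounded and symmetric, so $\mathbb{E}|Y|\le2c\sqrt n$ for a constant $c$ that depends only on the source. Now use $1/\cosh y\ge e^{-|y|}$, Jensen's inequality and Lemma~\ref{lem:compare}. We obtain
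\begin{equation}
\label{eq:fourier}
I(f_n)\ge\tfrac12e^{-c\sqrt n}\sum_Jw(J)\beta^{|J|}.
\end{equation}

Next, fix $0<r<r_R$, and take $\cB$, $\Lambda$ and $\mu$ from Lemma~\ref{lem:ball}. Let
\[
F_s(x^n)=\sum_{y^n\in f_n^{-1}(s)}\Lambda(x^n+y^n).
\]
Then $F_s\ge0$ and $AF_s\ge\mu F_s$. We use the inner product $\langle v,v'\rangle=2^{-n}v^Tv'$. Dropping the nonnegative cross terms in $\langle F_s,F_s\rangle$ gives
\begin{equation}
\label{eq:ballower}
\sum_s\langle F_s,(A+(1-\mu)\Id)F_s\rangle\ge\sum_s\langle F_s,F_s\rangle\ge\sum_{x^n}\Lambda(x^n)^2\ge\frac1{|\cB|}.
\end{equation}

By Parseval's identity, the left side of \eqref{eq:ballower} equals
\[
\sum_J(n-2|J|+1-\mu)\sum_s\hat F_s(J)^2 .
\]
The coefficient is at most $n+1$. It is nonpositive for $|J|\ge d:=(n+1-\mu)/2$. Since $\Lambda$ is a probability distribution, $|\hat F_s(J)|\le|\hat1_s(J)|$. Finally, $\sum_s\hat1_s(J)^2$ equals $w(J)$ for $J\ne\emptyset$, and $w(\emptyset)+1/M$ for $J=\emptyset$. Therefore
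\[
\sum_{|J|<d}w(J)\ge\frac1{(n+1)|\cB|}-\frac1M .
\]

We have $|\cB|\le e^{nh(r)}$ and $h(r)<R$. So for large $n$, the right side is at least $e^{-nh(r)}/(2n+2)$. Substituting into \eqref{eq:fourier} and using $\beta\le1$, we get
\[
I(f_n)\ge\beta^de^{-nh(r)-o(n)},\qquad d\le n\big(\tfrac12-\sqrt{r(1-r)}\big)+o(n).
\]
Letting $r\uparrow r_R$ proves the theorem.
\end{proof}

\begin{corollary}
\label{cor:zero}
For a uniform bit and any classical or finite-dimensional quantum side-information,
\[
E(0^+)=\tfrac12\log(1/\beta),
\]
with the value $\infty$ when $\beta=0$. If $0<\beta<1$, then as $R\downarrow0$,
\[
(1-o(1))\sqrt{\frac R{\log(1/R)}}\ \le\ \frac{E(0^+)-E(R)}{\log(1/\beta)}\ \le\ \sqrt{\frac R2}.
\]
\end{corollary}
\begin{proof}
If $\beta=0$, then $E_x(R,0)=\infty$ for $R<\log2$. If $\beta=1$, then $E_x(R,1)=-R$, and Theorem~\ref{thm:lp} gives $E(R)\le R$.

Otherwise, let $\kappa=\log(1/\beta)>0$. We have
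\[
\phi_\cX(\theta)=\frac\kappa2-\theta\log\cosh\frac\kappa{2\theta}\ge\frac\kappa2-\frac{\kappa^2}{8\theta}.
\]
For $R\le\kappa^2/8$, take $\theta=\kappa/\sqrt{8R}$ in Proposition~\ref{prop:linear}. This gives $E(R)\ge\kappa/2-\kappa\sqrt{R/2}$. The opposite bound follows from Theorem~\ref{thm:lp}, because $r_R\sim R/\log(1/R)$.
\end{proof}

Thus no function, linear or not, improves on \eqref{eq:watanabe} in the zero-rate limit. Table~\ref{tab:zero} compares this limit with the earlier general bounds, for the three channels plotted in \cite{watanabe}.

\begin{table}[ht]
\centering
\caption{Zero-rate limits, in nats}
\label{tab:zero}
\begin{tabular}{lccc}
\hline
Channel & $E_r(0^+)$ & $E(0^+)$ & $E_{sp}(0^+)$\\
\hline
BEC($0.5$) & $0.288$ & $0.347$ & $0.693$\\
BSC($0.11$) & $0.218$ & $0.248$ & $\infty$\\
BSC($0.25$) & $0.470$ & $0.693$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\section{Side-Information via $q$-ary Classical Channel}
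\label{sec:qary}

In this section, $Z$ is classical and $K$ is nonsingular. The distribution of $X$ is arbitrary. For a distribution $Q$ of full support, put
\[
L_Q=\log\big(Q^{-1/2}KQ^{-1/2}\big).
\]
For a partition $\pi$ of $\cX$, put
\[
\Gamma(Q,\pi)=-\sum_{x\sim_\pi x'}\sqrt{Q(x)Q(x')}\,L_Q(x,x').
\]
The sum runs over ordered pairs that lie in a common block, including the pairs with $x=x'$.

\begin{theorem}
\label{thm:plotkin}
Let $Z$ be classical and $K$ nonsingular. For every $R>0$ and every $Q$ of full support,
\[
E(R)\le\max_\pi\Gamma(Q,\pi).
\]
\end{theorem}
\begin{proof}
Let $f_n$ have $M\ge2$ values. Then $\sum_su_su_s^T=\Pi-\one\one^T/M$, where $\Pi(x^n,y^n)$ is the indicator of $f_n(x^n)=f_n(y^n)$. Hence
\[
\tau=\frac M{M-1}(Q^{1/2})^{\otimes n}\Big(\Pi-\frac{\one\one^T}M\Big)(Q^{1/2})^{\otimes n}
\]
is positive semidefinite and has trace one. Let $L^{(i)}$ act as $L_Q$ on coordinate $i$ and as the identity elsewhere. Lemma~\ref{lem:compare} and Jensen's inequality give
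\[
I(f_n)\ge\frac{M-1}{2M}\tr\big[\tau\,(e^{L_Q})^{\otimes n}\big]\ge\frac14\exp\Big(\sum_{i=1}^n\tr\tau L^{(i)}\Big).
\]

Fix $i$. When all other coordinates are fixed, the values of $f_n$ define a partition $\pi$ of $\cX$. So the contribution of $\Pi$ to $\tr\tau L^{(i)}$ is $M/(M-1)$ times the average of $-\Gamma(Q,\pi)$, with the other coordinates drawn from $Q^{n-1}$. The contribution of $\one\one^T/M$ is $O(1/M)$, uniformly in $n$ and $i$. Therefore
\[
\tr\tau L^{(i)}\ge-\max_\pi\Gamma(Q,\pi)-O(1/M).
\]
Since $R>0$, we have $M\to\infty$, and the theorem follows.
\end{proof}

Now let $X$ be uniform on $\mathbf{F}_p^\ell$, and suppose that $K(x,x')$ depends only on $x-x'$. This holds for additive noise channels and for erasure channels. The eigenvalues of $qK$ are then the numbers $\beta_a$. For uniform $Q$, we have $L_Q(x,x')=b(x-x')$, where
\[
b(x)=\frac1q\sum_a\chi_a(x)\log\beta_a .
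\]

\begin{corollary}
\label{cor:qary}
In this setting, suppose that all $\beta_a$ are positive. Suppose also that $q\le4$, or that $b(x)\ge0$ for all $x\ne0$. Then
\[
E(0^+)=\max_\cA\Big[-\frac1{|\cA|}\sum_{a\in\cA}\log\beta_a\Big],
\]
where $\cA$ ranges over the subspaces of $\mathbf{F}_p^\ell$.
\end{corollary}
\begin{proof}
The expression in brackets is $\lim_{\theta\to\infty}\phi_\cA(\theta)$. So Proposition~\ref{prop:linear} gives the lower bound.

For uniform $Q$, the partition into cosets of $\cA^\perp$ has
\[
\Gamma(Q,\pi)=-\sum_{x\in\cA^\perp}b(x)=-\frac1{|\cA|}\sum_{a\in\cA}\log\beta_a .
\]
By Theorem~\ref{thm:plotkin}, it is enough to show that some coset partition maximizes $\Gamma(Q,\pi)$.

If $b(x)\ge0$ for $x\ne0$, the partition into singletons does so. This covers $q=2$ and $q=3$, where $b(x)=-q^{-1}\log\beta_1$ for $x\ne0$.

For $q=4$, the only partitions that are not coset partitions have block sizes $(2,1,1)$ or $(3,1)$. In the first case, $\Gamma$ is the mean of its values on the singleton partition and on a partition into two pairs. In the second case, it is the mean of its values on the singleton partition and on the one-block partition. In either case, some coset partition has a value at least as large.
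\end{proof}

For the $q$-ary erasure and symmetric channels, all $\beta_a$ with $a\ne0$ have a common value $\beta$. If a symbol is erased with probability $\varepsilon$, then $\beta=1-\varepsilon$. If it is changed with probability $\varepsilon$, then $\beta=(1-\varepsilon q/(q-1))^2$. When $\beta>0$, we have $b(x)=-q^{-1}\log\beta\ge0$ for $x\ne0$. So for every prime power $q$,
\[
E(0^+)=\frac{q-1}q\log\frac1\beta .
\]
When $\beta=0$, the limit is infinite by Proposition~\ref{prop:linear}.

\section{Conclusion}
\label{sec:conclusion}

We obtained an expurgation exponent for all finite sources with classical or finite-dimensional quantum side-information. We also found the exact zero-rate exponent for uniform binary sources, and for a class of uniform classical sources on larger alphabets.

Three problems remain open. First, Theorem~\ref{thm:main} covers only the slopes $1\le\theta\le2$. For larger slopes we rely on linear functions, and we do not know $E(0^+)$ for general nonuniform sources. Second, at small positive rates, our binary bounds are separated by a gap like the one between the Gilbert--Varshamov and linear programming bounds. Third, the functions of Theorem~\ref{thm:main} depend on the source, and our construction takes time exponential in $n$. It would be useful to reach the same exponent with functions that can be evaluated efficiently.

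\end{document}
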